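\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cart}{\operatorname{CART}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\da}{\rho^{\mathrm{det}}_{\mathrm{amb}}}
\newcommand{\dw}{\rho^{\mathrm{det}}_{\mathrm{weak}}}
\newcommand{\ra}{\rho^{\mathrm{rand}}_{\mathrm{amb}}}
\newcommand{\rw}{\rho^{\mathrm{rand}}_{\mathrm{weak}}}

\begin{document}

\title{The computational price of delay in mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
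We determine how the $r$-input weak reinforcement model and the $r$-input delayed, ambiguous reinforcement model compare when the learner must be computationally efficient. Both models give one bit of feedback for $r$ guesses, but the delayed learner must commit to each guess before it sees the next input. For fixed $r$, their optimal mistake bounds on Boolean functions agree up to a constant factor.

For efficient learners the answer depends on randomness. We prove unconditionally that every efficient learner for the weak model can be turned into an efficient randomized learner for the delayed model. For deterministic learners, one step of delay can make efficient learning impossible. Assuming one-way functions, we construct a class that is efficiently learnable in the weak model for every fixed $r$, but not in the delayed model with $r=2$. Under the same assumption we find all the patterns of efficient learnability that a Boolean class can have, over both models, both kinds of learner, and all $r$.
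\end{abstract}

\section{Introduction}

This paper concerns two variants of the mistake-bound model \cite{Littlestone} in which several guesses share one bit of feedback. A target $f:X\to Y$ is taken from a known family $F$, and a learner guesses its values on inputs chosen by an adversary. In the standard model the correct value is revealed after each guess. In the bandit model the learner hears only \textit{yes} or \textit{no}.

Auer and Long \cite{AuerLong} studied two ways of grouping the inputs into rounds of $r$. In both, the round ends with \textit{yes} if every guess was right, and otherwise it ends with \textit{no} and counts as one mistake. In the \emph{$r$-input weak reinforcement model}, the inputs of a round arrive together. This is the bandit model for the family $\cart_r(F)$ of maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in F$. In the \emph{$r$-input delayed, ambiguous reinforcement model}, each input arrives only after the previous one has been answered. We call these the weak model and the delayed model.

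The effect of delay on the number of mistakes has been studied closely. For Boolean families and $r\ge2$, the optimal deterministic mistake bounds satisfy
\[
\opt_{\mathrm{std}}(F)\le\opt_{\mathrm{weak}}(\cart_r(F))\le\opt_{\mathrm{amb},r}(F)\le 2\ln(2r)\,2^r\opt_{\mathrm{std}}(F),
\]
and the middle inequality can be strict \cite{AuerLong}. Feng, Geneson, Lee and Slettnes \cite{FGLS} showed that the largest ratio between the two middle terms is $2^{r(1\pm o(1))}$, and Geneson and Tang \cite{GT} sharpened the last inequality. In particular, for fixed $r$ delay costs only a constant factor. Related bounds for the multi-class bandit model appear in \cite{Long,FHMM}.

These upper bounds come from votes among all members of $F$, or among exponentially many copies of a standard learner. They leave open whether a class that can be learned \emph{efficiently} without delay can be learned efficiently with it. Efficient bandit learners have been studied for linear classifiers \cite{KST,BPSTWZ}, and Geneson, Li and Tang \cite{GLT} introduced versions of the bandit and delayed models with a cap on the operations per round. We know of no earlier comparison of the weak and delayed models under polynomial bounds on both computation and mistakes. Section~\ref{sec:def} sets up this comparison. Our learners are polynomial-size circuits, and our one-way functions are secure against such circuits.

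In Section~\ref{sec:rand}, we show that delay is harmless for randomized learners. If $|Y|=k$, a learner with $M$ expected mistakes in the weak model can be converted, with polynomial overhead, into a randomized learner with $O(k^rr^2M^3)$ expected mistakes in the delayed model. This result uses no assumption, and a factor exponential in $r$ is unavoidable.

In Sections~\ref{sec:key} and \ref{sec:det}, we show that delay can be fatal for deterministic learners. Section~\ref{sec:key} constructs a code with exponentially many positions that can be list decoded from any polynomially many disjoint local constraints, and turns it into a learner strategy. Section~\ref{sec:det} observes that a delayed round can carry an interactive proof, with the learner's first guess as the verifier's challenge. To achieve the same effect without delay, the adversary would have to answer both challenges at once, and this gives away the target. The result is a class that is efficiently learnable in the weak model, although with two delayed inputs every efficient deterministic learner can be made to err in every round for any polynomial number of rounds.

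In Section~\ref{sec:all}, we complete the comparison. For a Boolean class $F$, let $\da(F)$ be the supremum of the $r$ for which $F$ has an efficient deterministic learner in the delayed model. Define $\dw(F)$, $\ra(F)$ and $\rw(F)$ in the same way. We prove that either all four numbers are zero or
\begin{equation}\label{eq:main}
1\le\da(F)\le\dw(F)\le\ra(F)=\rw(F)\le\infty .
\end{equation}
If one-way functions exist, then every choice of values allowed by \eqref{eq:main} occurs. Some assumption is needed here, since all four numbers are infinite if $\mathrm{NP}\subseteq\mathrm{P/poly}$. Section~\ref{sec:future} lists open problems.

Several ingredients are borrowed. A.~Blum \cite{ABlum} used one-way functions to separate efficient PAC learning from efficient mistake-bounded learning. Placing an encoding of a cryptographic key in the labels is an idea found in \cite{DGR} and, with list-decodable codes, in \cite{BHMS}. For constraints on single positions our decoding problem is list decoding from erasures \cite{Guruswami}, and our analysis uses moment matching in the spirit of \cite{KM}. That one response can hide a secret while two reveal it is the basis of M.~Blum's zero-knowledge protocol \cite{MBlum} and of double-spending detection \cite{CFN}. Section~\ref{sec:rand} uses learners that may abstain, as in \cite{SZB}, explores only when unsure, as in \cite{BPSTWZ}, and fixes random tapes by a union bound, as in \cite{Adleman,BJWY}.

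\section{Efficient Learners}\label{sec:def}

In this section, we fix the computational model. Throughout, $[s]=\{1,\dots,s\}$.

\begin{dfn}
A \emph{class} is a sequence $F=(F_n)$ of families $F_n=\{f_\kappa:\kappa\in W_n\}$ of functions from $X_n$ to $Y=\{0,\dots,k-1\}$. The inputs and the \emph{keys} $\kappa$ are bit strings, and one circuit of size $\poly(n)$ computes $f_\kappa(x)$ from $(\kappa,x)$. This circuit also defines $f_\kappa$ for strings $\kappa\notin W_n$. The class is \emph{Boolean} if $k=2$.
\end{dfn}

\begin{dfn}
A \emph{learner of size $S$} is a circuit with at most $S$ nodes. Whenever it receives inputs or feedback, it maps them and its current memory to a new memory and, if required, a guess. A \emph{randomized} learner may also draw fresh uniform bits and labels.

The target is fixed before play begins, and the number of rounds is unlimited. The adversary has unbounded computing power, knows the target and the circuit, and sees every guess as it is made. Given a model, a value of $r$ and a kind of learner, the \emph{cost} of $F_n$ is the least $S$ such that some learner of size $S$ makes at most $S$ mistakes in expectation against every target and adversary. The class $F$ is \emph{efficiently learnable} if the cost is at most $\poly(n)$.
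\end{dfn}

\begin{remark}\label{rem:mono}
A learner for the delayed model also works in the weak model. In either model, a learner for $r$ inputs gives one for any smaller number of inputs: repeat the last input, and report \textit{yes} to the simulated learner exactly when the adversary says \textit{yes} and the repeated guesses agree. These simulations add no mistakes and have polynomial overhead.
\end{remark}

\begin{dfn}
The \emph{thresholds} $\da(F)$, $\dw(F)$, $\ra(F)$ and $\rw(F)$ are the suprema of the constants $r$ for which $F$ is efficiently learnable, with $\sup\emptyset=0$. The superscript gives the kind of learner, and the subscripts amb and weak denote the delayed and weak models.
\end{dfn}

\begin{remark}
If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then every threshold of every Boolean class is infinite. Indeed, approximate counting \cite{Stockmeyer} then has polynomial-size circuits, so the learner can approximate the halving strategy of \cite[Theorem 6]{FGLS}. It considers the strings $\kappa$ that are consistent with its past mistakes and with its guesses so far in the round, and it picks a label given by at least a third of them. Each mistake removes at least a $3^{-r}$ fraction of the consistent strings.
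\end{remark}

\section{Comparing the Models for Randomized Learners}\label{sec:rand}

In this section, we show that $\ra(F)=\rw(F)$ for every class $F$. The delayed learner will consult a weak learner on every prefix of the round, and will usually be unable to tell it whether it was right. So we first put the weak learner into a form that needs only occasional feedback.

\begin{dfn}
A \emph{cautious learner} is a deterministic circuit with memory. On input $x$ it outputs a label or the symbol $\bot$, without changing its memory. The memory changes only through two kinds of \emph{update}.
\begin{itemize}
\item A \emph{refutation} at $x$ supplies only $x$. It is \emph{allowed} if the current output on $x$ is a wrong label.
\item A \emph{disclosure} at $x$ supplies $x$ and its correct label. It is \emph{allowed} if the current output on $x$ is $\bot$.
\end{itemize}
The learner is \emph{$(u,v)$-cautious} if, for every target, every sequence of allowed updates contains at most $u$ refutations and at most $v$ disclosures.
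\end{dfn}

A deterministic bandit learner with at most $M$ mistakes gives an $(M,0)$-cautious learner, obtained by advancing it only on refutations. The next lemma handles randomized learners.

\begin{lem}\label{lem:cautious}
Let $G$ be a finite family with finite domain $X$, and let $M\ge1$ be an integer. Suppose that a randomized bandit learner of size $S$ makes at most $M$ expected mistakes for every target in $G$ and every fixed input sequence. Then $G$ has a $(4M,20M^2)$-cautious learner of size $\poly(S,M,\log|X|,\log|G|)$.
\end{lem}

\begin{proof}
Let $T=25M^2$, and take $s$ copies of the given learner with independent random tapes for $T$ rounds. Fix a target and a sequence of $T$ inputs. By Hoeffding's inequality, the copies make more than $2Ms$ mistakes in total with probability at most $\exp(-2sM^2/T^2)$. Take $s=1+\lceil T^2\ln(|G||X|^T)\rceil$. By the union bound, we can fix the tapes so that the total is at most $2Ms$ for every target and every sequence of at most $T$ inputs.

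Initially all copies are live. On input $x$, the cautious learner finds a most popular guess $y$ among the live copies, without advancing them. It outputs $y$ if at most $s/(10M)$ live copies disagree. Otherwise, or if no copy is live, it outputs $\bot$. On a refutation, the live copies that guess $y$ are advanced with the answer \textit{no}, and the others die. On a disclosure, every live copy is advanced with its correct feedback.

Consider a sequence of at most $T$ allowed updates. As long as a copy is live, it behaves exactly as in the bandit game on the inputs of these updates. After $j\le5M$ refutations, at least $s/2$ copies are live and each has made at least $j$ mistakes, so $js/2\le2Ms$. Hence there are at most $4M$ refutations. At each disclosure more than $s/(10M)$ copies make a mistake, so there are at most $20M^2$ disclosures. Since $4M+20M^2<T$, no sequence of allowed updates reaches length $T$, and the bounds hold for all such sequences.
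\end{proof}

We now give the strategy for the delayed learner.

\begin{thm}\label{thm:rand}
Suppose that $F_n$ has a randomized learner of size $S$ in the $r$-input weak model that makes at most $M\ge1$ expected mistakes for every target and every fixed input sequence. Then $F_n$ has a randomized learner of size $\poly(n,r,S,M)$ in the $r$-input delayed model that makes $O(k^rr^2M^3)$ expected mistakes against every adversary. If the given learner is deterministic, the bound is $O(k^rr^2M^2)$.
\end{thm}

\begin{proof}
We may assume that $M$ is an integer. By Remark~\ref{rem:mono} and Lemma~\ref{lem:cautious}, for each $j\in[r]$ there is a $(u,v)$-cautious learner $A_j$ for $\cart_j(F_n)$. Here $(u,v)=(4M,20M^2)$, or $(u,v)=(M,0)$ in the deterministic case. Put $U=ru+1$ and $V=r(u+v)+1$, and let $q$ be a power of $2$ with $1/(4k^rV)\le q\le1/(2k^rV)$.

Suppose that in the current round the learner has guessed $y_1,\dots,y_{j-1}$ on $x_1,\dots,x_{j-1}$ and now receives $x_j$. If $A_j(x_1,\dots,x_j)$ is a vector beginning with $y_1,\dots,y_{j-1}$, the learner guesses its last entry. Otherwise the round \emph{breaks at $j$}, and the learner guesses $y_j,\dots,y_r$ uniformly at random. At the end of the round it applies the following rules, and makes no other updates.
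\begin{enumerate}
\item If there was no break and the answer is \textit{no}, it refutes $A_r$ at $(x_1,\dots,x_r)$.
\item If the round broke at $j$ and the answer is \textit{yes}, then all labels of the round are known, and $A_j(x_1,\dots,x_j)$ was either $\bot$ or wrong. The learner gives $A_j$ the corresponding disclosure or refutation.
\item If the round broke at $j\ge2$ and the answer is \textit{no}, then with probability $q$ it refutes $A_{j-1}$ at $(x_1,\dots,x_{j-1})$.
\end{enumerate}
As soon as some $A_j$ has received $u+1$ refutations or $v+1$ disclosures, all of them are reset and a new \emph{epoch} begins. Thus an epoch contains at most $U$ refutations and at most $V$ updates.

Call a break at $j$ \emph{clean} if $y_1,\dots,y_{j-1}$ are all correct. A break at $1$ is always clean. If a break is not clean, then the answer is \textit{no} and $A_{j-1}$ gave a wrong vector. So the only updates that are not allowed are those made by rule 3 after a clean break.

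Condition on the history before an epoch. After a clean break, each remaining guess is right with probability $1/k$, however the adversary chooses the remaining inputs. So each clean break causes an update by rule 2 with conditional probability at least $k^{-r}$. The expected number of clean breaks in the epoch is therefore at most $k^rV$. It follows that with probability at least $1-qk^rV\ge1/2$, all updates in the epoch are allowed. In that case the epoch never ends, so the expected number of epochs is at most $2$.

Each break that is not clean causes a refutation with probability $q$, so the expected number of such breaks in an epoch is at most $U/q$. Each mistake without a break causes a refutation. Hence the expected total number of mistakes is at most
\[
2\left(k^rV+U/q+U\right)\le12k^rUV,
\]
which gives both bounds.
\end{proof}

\begin{remark}
A factor exponential in $r$ is needed, as the non-decreasing families of \cite{FGLS} show. Take all $2^r$ non-decreasing functions from $[2^r-1]$ to $\{0,1\}$. In the weak model, halving makes $O(r^2)$ mistakes \cite[Theorem 3]{FGLS}, and it has size $\poly(r)$ because the consistent functions form $O(r^2)$ intervals. In the delayed model, the adversary can run a binary search along the learner's guesses, so that each round tests a single function. Against a uniformly random target, every learner then makes at least $(2^r-1)/2$ expected mistakes.
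\end{remark}

\begin{cor}\label{cor:necessary}
For every Boolean class, either all four thresholds are zero or \eqref{eq:main} holds.
\end{cor}

\begin{proof}
Remark~\ref{rem:mono} and Theorem~\ref{thm:rand} give $\da\le\dw\le\rw=\ra$. If $\rw\ge1$, apply Lemma~\ref{lem:cautious} to $F_n$. Follow the cautious learner, guessing $0$ in place of $\bot$. With one Boolean input per round the feedback reveals the label, so every mistake yields an allowed update. Hence $\da\ge1$.
\end{proof}

\section{Recovering a Key from Mistakes}\label{sec:key}

In this section, we develop the learner strategy used in all of our separations. The labels will depend on an encoding of the key, and a mistake will rule out one combination of symbols on a few positions of the encoding. We first show how to decode from such information, and then how to collect it. No cryptographic assumption is used in this section.

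\subsection{A Code Decodable from Disjoint Constraints}

\begin{dfn}
A \emph{code} over a finite alphabet $\Sigma$ assigns a symbol $\sigma_\kappa(p)\in\Sigma$ to each key $\kappa\in\{0,1\}^n$ and each \emph{position} $p\in\{0,1\}^n$. A \emph{constraint} of size $s\ge1$ is a pair $(P,\tau)$, where $P$ is a set of $s$ positions and $\tau:P\to\Sigma$. The key $\kappa$ \emph{satisfies} it if $\sigma_\kappa(p)\ne\tau(p)$ for at least one $p\in P$. Constraints are \emph{disjoint} if their sets $P$ are pairwise disjoint.
\end{dfn}

Fix $R\ge1$. Constants and degrees of polynomials in this subsection may depend on $R$ and $\Sigma$. We begin with two lemmas.

\begin{lem}\label{lem:moments}
There are $D\ge1$ and $\delta>0$ with the following property. Let $s\le R$, let $Z$ be a finitely supported random vector in $\RR^s$ that always has a nonnegative coordinate, and let $G$ be a standard Gaussian vector in $\RR^s$. Then $|\EE Q(Z)-\EE Q(G)|\ge2\delta$ for some monomial $Q$ of degree at most $D$.
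\end{lem}

\begin{proof}
Otherwise, for some $s$ there is a sequence of such vectors all of whose moments converge to those of $G$. By the method of moments, they converge to $G$ in distribution. But they all give probability $0$ to the open negative orthant, while $G$ gives it probability $2^{-s}$.
\end{proof}

Let $\Sigma=\{\pm1\}$ and $h:\{0,1\}^n\to\{\pm1\}^N$. The \emph{matrix} of a constraint $(P,\tau)$ with $P=\{p_1<\dots<p_s\}$ is the $s\times N$ matrix $H$ whose $j$th row is $-\tau(p_j)h(p_j)$. For $A\subseteq[s]\times[N]$, write $H_A=\prod_{(j,i)\in A}H_{ji}$, and let $\chi(H)$ be the vector $(H_A)_{1\le|A|\le D}$. Norms of vectors are Euclidean. Put
\[
\ell=R(n+1)+1,\qquad L=4\ell^{D/2}+2.
\]
The point of the next lemma is that $L$ does not depend on $N$.

\begin{lem}\label{lem:sampler}
For all $n$ and $N$, there are an integer $m_1\le\poly(N)$ and a map $h$ with a circuit of size $\poly(n,N)$ such that the following holds. For any $m_1$ disjoint constraints of a common size $s\le R$, the average $\mu$ of $\chi(H)$ over their matrices satisfies $\|\mu\|\le L$.
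\end{lem}

\begin{proof}
The dimension of $\chi(H)$ is at most $\Lambda=(RN)^D$. Put $m_0=3\Lambda+R$ and $m_1=\Lambda m_0$. Choose $h$ at random so that its values are uniform and $Rm_0$-wise independent. For example, take $N$ bits of the value of a random polynomial of degree less than $Rm_0$ over the field with $2^{n+N}$ elements. The matrices of any $m_0$ disjoint constraints are then uniform and independent.

Fix $s$ and a unit vector $u$. For uniform $H$, the function $\langle u,\chi(H)\rangle$ is a polynomial of degree at most $D$ with $L_2$ norm $1$. By the hypercontractive inequality \cite[Theorem 9.21]{ODonnell}, its $L_\ell$ norm is at most $(\ell-1)^{D/2}$. So it exceeds $2\ell^{D/2}$ with probability at most $2^{-\ell}$. There are at most $2^{\ell-1}$ constraints of size $s$. Hence the probability that it exceeds $2\ell^{D/2}$ on each of some $m_0$ disjoint constraints is at most $2^{-m_0}$.

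For each $s$, take a $\frac12$-net of the unit sphere with at most $5^\Lambda$ points. Since $R\,5^\Lambda2^{-m_0}<1$, some $h$ avoids this event for every $s$ and every point $u$ of the net. For this $h$, any $m_1$ disjoint constraints of size $s$ satisfy
\[
\langle u,\mu\rangle\le2\ell^{D/2}+\frac{m_0\sqrt\Lambda}{m_1}\le\frac L2
\]
for all $u$ in the net. This implies $\|\mu\|\le L$.
\end{proof}

We also use a standard list-decodable code \cite{STV}. For all $n$ and $\eta>0$ there is a map $E:\{0,1\}^n\to\{\pm1\}^N$, with $n\le N\le\poly(n/\eta)$, such that two tasks take time $\poly(n/\eta)$: computing $E$, and listing all $\kappa$ with $\langle u,E(\kappa)\rangle\ge2\eta N$ for a given $u\in\{\pm1\}^N$.

\begin{thm}\label{thm:code}
Fix $R\ge1$ and an alphabet $\Sigma$ with $|\Sigma|\ge2$. For every $n$ there are a code $\sigma$, an integer $m\le\poly(n)$ and a decoder with the following property. Given any $m$ disjoint constraints of size at most $R$, the decoder outputs a list that contains every key satisfying all of them. The code and the decoder have circuits of size $\poly(n)$.
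\end{thm}

\begin{proof}
Keys and positions can be padded, so we may assume that $n$ is large. We may also assume that $\Sigma=\{\pm1\}$. For a larger alphabet, fix a surjection $\pi:\{\pm1\}^t\to\Sigma$, and let the symbol at $p$ be the image under $\pi$ of the binary symbols at $(p,1),\dots,(p,t)$. Replacing each $\tau(p)$ by a preimage turns a satisfied constraint of size $s$ into a satisfied binary constraint of size $st$, and preserves disjointness.

\emph{The code.} For $\xi\in\{\pm1\}^N$ and $H\in\{\pm1\}^{s\times N}$, put $Z(H)=H\xi/\sqrt N$ and $\xi_A=\prod_{(j,i)\in A}\xi_i$. For a monomial $Q$ of degree $d\le D$, expanding gives
\begin{equation}\label{eq:expand}
Q(Z(H))=a_\emptyset+\sum_{1\le|A|\le D}a_A\,\xi_AH_A,
\end{equation}
where the coefficients do not depend on $H$ or $\xi$. Each term of the expansion is $N^{-d/2}$ times a product of $d$ variables $H_{ji}\xi_i$. It contributes to $a_A$ when the variables of odd multiplicity are those indexed by $A$, and then it involves at most $(d-|A|)/2$ other variables. Therefore
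\[
0\le a_A\le CN^{-|A|/2}
\]
for a constant $C$ independent of $n$ and $N$. Put
\[
\gamma=\frac{\delta}{CDR^{D/2}L},\qquad\eta=\frac{\gamma^2}8 .
\]
These numbers do not depend on $N$, and $1/\eta\le\poly(n)$. Choose $E$ and $N$ for this $\eta$, and then choose $h$ and $m_1$ by Lemma~\ref{lem:sampler}. Let $m=Rm_1$. Define $\sigma_\kappa(p)=1$ if $\langle h(p),E(\kappa)\rangle\ge0$, and $\sigma_\kappa(p)=-1$ otherwise.

\emph{The decoder.} Select $m_1$ of the constraints with a common size $s$, and compute $\mu$. Order $[s]\times[N]$ lexicographically. For each monomial $Q$ of degree at most $D$, each $B\subseteq[s]\times[N]$ with $|B|<D$, and each $j\in[s]$, form a vector $v^{B,j}\in\RR^N$ as follows. If $(j,i)$ is larger than every element of $B$, its $i$th entry is $a_A\mu_A$ with $A=B\cup\{(j,i)\}$. Its other entries are $0$.

For each such vector $v$ and each real $\theta$, let $u^\theta_i=1$ if $v_i\ge\theta$ and $u^\theta_i=-1$ otherwise. There are at most $N+1$ different vectors $u^\theta$. The decoder list decodes $E$ at every $u^\theta$ and $-u^\theta$, and outputs the union of the lists. The entries of $m_1N^{d/2}v$ are integers, so all of this can be done exactly in polynomial size.

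\emph{Correctness.} Suppose that $\kappa$ satisfies the constraints, and let $\xi=E(\kappa)$. Then $Z(H)$ has a nonnegative coordinate for each of the $m_1$ selected matrices $H$. Apply Lemma~\ref{lem:moments} with $H$ uniform among these matrices, and fix the resulting $Q$. The coefficient $a_\emptyset$ is the mean of $Q(Z(H))$ over all sign matrices. The moments of normalized sums of independent signs converge to Gaussian moments, so $|a_\emptyset-\EE Q(G)|\le\delta$ for large $n$. Each nonempty $A$ appears in exactly one entry of one vector $v^{B,j}$, so \eqref{eq:expand} gives
\[
\delta\le\Big|\sum_{1\le|A|\le D}a_A\mu_A\xi_A\Big|\le\sum_{B,j}|\langle v^{B,j},\xi\rangle|.
\]
There are at most $R^tN^{t-1}$ pairs $(B,j)$ with $|B|=t-1$, and the squared norms of their vectors sum to at most $C^2N^{-t}L^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{B,j}\sqrt N\,\|v^{B,j}\|\le\sum_{t=1}^DCR^{t/2}L\le\frac\delta\gamma .
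\]
Thus some nonzero $v=v^{B,j}$ has $|\langle v,\xi\rangle|\ge\gamma\sqrt N\|v\|$.

Rescale $v$ so that $\|v\|^2=N$, and choose $\xi'=\pm\xi$ with $\langle v,\xi'\rangle\ge\gamma N$. Let $\bar v$ be obtained by clipping each entry of $v$ to $[-2/\gamma,2/\gamma]$. Since $|v_i-\bar v_i|\le\gamma v_i^2/2$, we have $\langle\bar v,\xi'\rangle\ge\gamma N/2$. If $\theta$ is uniform in $[-2/\gamma,2/\gamma]$, then $\EE u^\theta=\gamma\bar v/2$. So some $\theta$ has $\langle u^\theta,\xi'\rangle\ge\gamma^2N/4=2\eta N$, and $\kappa$ is on the list.
\end{proof}

We call this a code of \emph{width} $R$. By padding, its keys and positions may have any polynomial lengths.

\subsection{Default Rules}

\begin{dfn}\label{dfn:rule}
A Boolean class is \emph{based on} a code $\sigma$ if each input $x$ has a position and one of a constant number $J$ of \emph{types}, both computable in polynomial size, and $f_\kappa(x)$ depends only on $\kappa$, the position and the type. The pair consisting of the position and the type is the \emph{atom} of $x$.

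A \emph{default rule} for $r$ inputs is a polynomial-size circuit that takes inputs $x_1,\dots,x_r$, with positions $p_1,\dots,p_r$. It returns labels $d_1,\dots,d_r$, a symbol $\tau(p)$ for each $p\in\{p_1,\dots,p_r\}$, and a list of keys. For every $\kappa\in W_n$ that is not on the list and every $i\in[r]$, we require that
\[
\sigma_\kappa(p_i)=\tau(p_i)\quad\Longrightarrow\quad f_\kappa(x_i)=d_i .
\]
It is a \emph{zero rule} if every $d_i$ is always $0$.
\end{dfn}

Unless the target key is on the list, a mistake with the default labels gives a constraint that it satisfies. The difficulty is that the adversary can reuse positions, so that these constraints are not disjoint. The learner must then try other labels on the reused positions, and in the delayed model it must decide to do so without seeing the rest of the round.

\begin{thm}\label{thm:rule}
Let $F$ be based on a code of width $R$, and let $r\le R$. If $F$ has a default rule for $r$ inputs, then it has an efficient deterministic learner in the $r$-input weak model. If the rule is a zero rule, then the same holds in the $r$-input delayed model.
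\end{thm}

\begin{proof}
Put $\Gamma=6\cdot3^rJmr^2$ and $T=\Gamma^{2^r+1}$, which are polynomial in $n$. The learner keeps a pool of candidate keys, initially empty. If the pool is nonempty, the learner follows its first key, and discards that key after a mistake. If the pool is empty, it plays a \emph{search round}.

During a search round the learner builds a \emph{context} $C$. This is a set of triples (index, atom, label), and it is empty at the start of the round. The learner also has counters $K(C,i,\alpha)$, which start at zero and persist between rounds. Only the nonzero counters are stored. When $x_i$ has atom $\alpha$, the learner reads $K(C,i,\alpha)$ modulo $3$.
\begin{itemize}
\item If the residue is $0$, it guesses the default label $d_i$.
\item If the residue is $1$ or $2$, it guesses $y=0$ or $y=1$ respectively, and adds $(i,\alpha,y)$ to $C$.
\end{itemize}
With a zero rule, this uses no knowledge of later inputs. If the answer is \textit{yes}, the round is forgotten. If it is \textit{no}, the learner increments the $r$ counters that it read, stores the round with its final context, and adds the rule's list to the pool.

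For a stored round, let $P$ be the set of positions $p_i$ whose index $i$ does not occur in the final context. If $P$ is nonempty, the constraint of the round is $(P,\tau|_P)$. Once $T$ rounds have been stored, the learner groups them by final context. In each group it greedily selects a maximal family of disjoint constraints. If that family has at least $m$ members, it decodes $m$ of them and adds the output to the pool.

We claim that the target key $\kappa$ enters the pool no later than this. The claim proves the theorem, because $\kappa$ is never discarded, and the number of mistakes is at most $T$ plus the polynomial number of keys ever added. Suppose that the claim fails. In particular, $\kappa$ is on none of the lists of the stored rounds.

Let $\nu_i(C)$ be the number of stored rounds whose context after step $i$ is $C$, and write $\nu=\nu_r$. Among the stored rounds that read a counter with final value $K$, at least $K/3$ chose the default, and at least $\lfloor K/3\rfloor$ made each of the other two choices. Summing over atoms shows that $\nu_i(C)\ge\nu_{i-1}(C)/3$. Hence
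\begin{equation}\label{eq:context}
\nu(C)\ge3^{-r}\nu_i(C)\qquad(0\le i\le r).
\end{equation}
In particular, $\nu(\emptyset)\ge3^{-r}T\ge\Gamma^{2^r}$.

Call a context \emph{true} if each of its triples gives the correct label of its atom. Let $C$ be a true context with $\nu(C)\ge\Gamma$. Every stored round with final context $C$ has a wrong guess, and that guess must be a default label. So the round has a constraint, and $\kappa$ satisfies it. Since $\kappa$ was not decoded, the maximal family for this group has fewer than $m$ members. Thus some set of at most $mr$ positions meets all the constraints of the group.

It follows that there are an index $i$ not occurring in $C$ and an atom $\alpha$ such that at least $\nu(C)/(Jmr^2)$ rounds of the group have atom $\alpha$ at step $i$. Let $C^-$ consist of the triples of $C$ with index less than $i$. Then
\[
K(C^-,i,\alpha)\ge\frac{\nu(C)}{Jmr^2}\ge6 .
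\]
Let $y$ be the correct label of $\alpha$, and put $C'=C^-\cup\{(i,\alpha,y)\}$. This context is true, and $\nu_i(C')\ge K(C^-,i,\alpha)/6$. By \eqref{eq:context}, we get $\nu(C')\ge\nu(C)/\Gamma$.

Give each context the weight $\sum2^{r-j}$, summed over its indices $j$. Passing from $C$ to $C'$ adds $2^{r-i}$ and removes at most $2^{r-i}-1$, so the weight increases. Starting from the empty context, we can take this step $2^r$ times. This is a contradiction, since every weight is less than $2^r$.
\end{proof}

\section{Comparing the Models for Deterministic Learners}\label{sec:det}

In this section, we show that Theorem~\ref{thm:rand} has no deterministic analog, even if the weak learner can handle many more inputs than the delayed learner is given. From now on we assume that one-way functions exist. We use three standard consequences; see \cite[Chapters 3 and 4]{Goldreich}. Here \emph{indistinguishable} means that every polynomial-size circuit family has advantage $n^{-\omega(1)}$, and all algorithms are polynomial-size circuits.

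\begin{itemize}
\item \emph{Pseudorandom functions} \cite{HILL,GGM}. There are efficiently computable functions $g_w:\{0,1\}^n\to\{0,1\}$ such that oracle access to $g_w$, for uniform $w\in\{0,1\}^n$, is indistinguishable from oracle access to a random function.

\item \emph{Commitments} \cite{Naor}. There is a randomized algorithm that maps $w\in\{0,1\}^n$ to a commitment $y$. No string is a commitment to two different values, and commitments to any two values are indistinguishable. (In Naor's scheme, hard-wire a receiver's message for which binding is perfect.) An \emph{opening} of $y$ consists of $w$ and the random bits used.

\item \emph{Blum's protocol} \cite{MBlum}, applied to the statement that $y$ has an opening. The prover sends a message $\omega$, receives a challenge $e\in\{0,1\}$, and sends a response $z$. Acceptance is an efficiently computable function of $(y,\omega,e,z)$, and an efficient prover who holds an opening is always accepted. From accepted tuples $(y,\omega,0,z_0)$ and $(y,\omega,1,z_1)$ one can efficiently compute an opening of $y$. Polynomially many sequential executions are zero-knowledge with auxiliary input \cite{GO}. That is, for every efficient verifier there is an efficient simulator which, given only $y$ and the verifier's auxiliary input, produces an output indistinguishable from that of the verifier after the executions.
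\end{itemize}

\begin{dfn}
Fix $1\le a\le R$. The class $\mathcal A_{a,R}$ has keys $\kappa=(y,w)$, where $y$ is a commitment to $w$. Its positions are triples $p=(y',\omega,x)$, where $y'$ has the length of a commitment, $\omega$ has the length of a first message, and $x\in\{0,1\}^n$. Let $\sigma$ be a code of width $R$ over $\Sigma=\{0,1\}\times[a]$. There are two kinds of input.
\begin{itemize}
\item The input $(p,*)$ has type $*$. Its label is the first coordinate of $\sigma_\kappa(p)$.
\item The input $(p,e,j,z)$, where $(e,j)\in\Sigma$, is \emph{valid} if $(y',\omega,e,z)$ is accepted. A valid input has type $(e,j)$. Its label is $g_w(x)$ if $y'=y$ and $\sigma_\kappa(p)=(e,j)$, and is $0$ otherwise.
\end{itemize}
Here and below, invalid or malformed inputs have a separate type and label $0$, and every default rule gives them the label $0$.
\end{dfn}

We first give the strategies for the learner.

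\begin{lem}\label{lem:Aupper}
The class $\mathcal A_{a,R}$ has efficient deterministic learners in the $R$-input weak model and in the $a$-input delayed model.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:rule}, it is enough to give a default rule for $R$ inputs and a zero rule for $a$ inputs. Each rule treats the positions $p=(y',\omega,x)$ of the round separately.

Consider a round with $R$ inputs. Suppose first that for some $e\in\{0,1\}$, no valid input at $p$ has challenge $e$. Set $\tau(p)=(e,1)$. Give $(p,*)$ the default label $e$, and give all other inputs at $p$ the default label $0$. These labels are correct if $\sigma_\kappa(p)=\tau(p)$.

Otherwise the round contains valid inputs at $p$ with both challenges. Compute the value $w'$ to which $y'$ commits, and put $(y',w')$ on the list. Set $\tau(p)=(0,1)$, and give every input at $p$ the default label $0$. If $\kappa=(y,w)$ is not on the list, then $y\ne y'$, since $y$ determines $w$. So all inputs at $p$ other than $(p,*)$ have label $0$, and so does $(p,*)$ if $\sigma_\kappa(p)=\tau(p)$.

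Now consider a round with $a$ inputs. If $(p,*)$ is present, there are at most $a-1$ other inputs, so some type $(0,j)$ does not occur at $p$. Let $\tau(p)$ be this symbol. If $(p,*)$ is absent, let $\tau(p)$ be any of the $2a$ symbols that does not occur as a type at $p$. In both cases, $\sigma_\kappa(p)=\tau(p)$ forces every input of the round at $p$ to have label $0$.
\end{proof}

Next we give the strategy for the adversary, which uses the learner's first guess as the challenge.

\begin{lem}\label{lem:Alower}
For deterministic learners in the $(a+1)$-input delayed model, the cost of $\mathcal A_{a,R}$ is $n^{\omega(1)}$.
\end{lem}

\begin{proof}
Fix a polynomial $T=T(n)$ and a sequence of deterministic learners of polynomial size. We show that for all large $n$, some target and input sequence force $T$ mistakes in a row. Since the sequence of learners is arbitrary, this proves the lemma.

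We define a verifier whose input is a commitment $y$ and whose auxiliary input is a list of $nT$ pairs $(x,\beta)\in\{0,1\}^n\times\{0,1\}$. It runs the learner, and makes one \emph{attempt} for each pair, using one execution of the protocol.
\begin{enumerate}
\item It receives $\omega$ from the prover, sets $p=(y,\omega,x)$, and gives $(p,*)$ to the learner. Let $e$ be the learner's guess.
\item It sends the challenge $e$ and receives $z$. It gives $(p,e,1,z),\dots,(p,e,a,z)$ to the learner. Let $d$ be the OR of these $a$ guesses.
\item If $d\ne\beta$, it \emph{keeps} the attempt and tells the learner \textit{no}. Otherwise it restores the memory that the learner had before the attempt.
\end{enumerate}
The verifier outputs $1$ if it keeps at least $T$ attempts. Note that it never evaluates the code.

In the real experiment, $w$ is uniform, $y$ is a random commitment to $w$, the prover is honest, the strings $x$ are uniform and independent, and $\beta=g_w(x)$. Take $\kappa=(y,w)$ as the target. If all $a+1$ guesses of an attempt are right, then $\sigma_\kappa(p)=(e,j)$ for some $j$, and so $d=g_w(x)$. Thus every kept attempt is a mistake, and the kept attempts form a correct transcript of the delayed game. It remains to show that the verifier outputs $1$ with positive probability.

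We change the experiment in four steps. Each changes the probability of the output $1$ by $n^{-\omega(1)}$. First, replace the interaction by the simulator. Second, replace $y$ by a commitment to $0^n$, which is possible because the opening is no longer used. Third, replace the simulator by an interaction with an honest prover who holds the opening of this new commitment. Now $w$ is used only to compute the bits $\beta$. Fourth, replace these bits by independent uniform bits, using pseudorandomness and the fact that the strings $x$ are distinct except with probability at most $(nT)^22^{-n}$.

In the final experiment, each attempt is kept with probability $1/2$, independently of the past. So at least $T$ of the $nT$ attempts are kept with probability $1-o(1)$. The same therefore holds in the real experiment.
\end{proof}

Together, Lemmas~\ref{lem:Aupper} and \ref{lem:Alower} give the separation.

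\begin{thm}\label{thm:det}
If one-way functions exist, then for all $1\le a\le R$ the Boolean class $\mathcal A_{a,R}$ satisfies $\da(\mathcal A_{a,R})=a$ and $\dw(\mathcal A_{a,R})\ge R$.
\end{thm}

\section{The Possible Thresholds}\label{sec:all}

In this section, we show that Corollary~\ref{cor:necessary} is the only restriction on the thresholds. Theorem~\ref{thm:det} controls the first threshold. We construct one class for each of the other two, and then combine the three classes.

\subsection{The Deterministic Weak Threshold}

\begin{dfn}
Fix $1\le b\le R$. Let $\Sigma$ consist of the pairs $(i,v)$, where $i\in[b+1]$ and $v\in\{0,1\}^{b+1}$ has even weight. Let $\sigma$ be a code of width $R$ over $\Sigma$. The class $\mathcal B_{b,R}$ has keys $w\in\{0,1\}^n$ and inputs $(x,j)$, with position $x\in\{0,1\}^n$ and type $j\in[b+1]$. If $\sigma_w(x)=(i,v)$, the label of $(x,j)$ is $v_j\oplus g_w(x)$ for $j=i$, and is $v_j$ for $j\ne i$.
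\end{dfn}

\begin{lem}\label{lem:B}
The class $\mathcal B_{b,R}$ has an efficient deterministic learner in the $b$-input delayed model and an efficient randomized learner in the $R$-input weak model. For deterministic learners in the $(b+1)$-input weak model, its cost is $n^{\omega(1)}$.
\end{lem}

\begin{proof}
Call a position \emph{full} in a round if all $b+1$ of its types occur. If type $i$ does not occur at $x$, then the symbol $\tau(x)=(i,0^{b+1})$ forces every input of the round at $x$ to have label $0$. With $b$ inputs no position is full, so this is a zero rule, and Theorem~\ref{thm:rule} gives the first learner.

The randomized learner keeps a table of positions whose $b+1$ labels it knows. If a round has a full position outside the table, it guesses all $R$ labels uniformly at random, and after a \textit{yes} it adds one such position to the table. In all other rounds it runs the learner of Theorem~\ref{thm:rule}, restarted whenever the table changes. The default rule uses the known labels at positions in the table, and the rule above elsewhere. On these rounds it meets the requirement of Definition~\ref{dfn:rule} for the target key, which is all that the proof of Theorem~\ref{thm:rule} uses.

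Each position in the table gives a constraint of size one that the target satisfies. Indeed, the $2^b\ge2$ symbols $(1,v)$ prescribe different labels for the types $2,\dots,b+1$, so the known labels rule out at least one of them. Once the table has $m$ positions, the learner decodes and tries the listed keys in turn. The expected number of rounds with random guesses is at most $2^Rm$, and there are at most $m$ restarts. So the expected number of mistakes is polynomial.

For the lower bound, observe that the $b+1$ labels at $x$ have parity $g_w(x)$. Fix a polynomial $T$ and a sequence of polynomial-size deterministic learners, and make $nT$ attempts. In each, choose $x$ uniformly and present $(x,1),\dots,(x,b+1)$. If the parity of the guesses differs from $g_w(x)$, keep the attempt and answer \textit{no}, which is truthful. Otherwise restore the learner's memory. This experiment needs only oracle access to $g_w$. With a random function in place of $g_w$, at least $T$ attempts are kept with probability $1-o(1)$. So for large $n$, some $w$ and some input sequence force $T$ mistakes.
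\end{proof}

\subsection{The Randomized Threshold}

\begin{dfn}
Fix $c\ge1$, and let $\sigma$ be a code of width $c$ over $[c+1]$. The class $\mathcal C_c$ has keys $w\in\{0,1\}^n$ and inputs $(x,j)$, with position $x\in\{0,1\}^n$ and type $j\in[c+1]$. The label of $(x,j)$ is $g_w(x)$ if $\sigma_w(x)=j$, and is $0$ otherwise.
\end{dfn}

\begin{lem}\label{lem:C}
The class $\mathcal C_c$ has an efficient deterministic learner in the $c$-input delayed model. For randomized learners in the $(c+1)$-input weak model, its cost is $n^{\omega(1)}$.
\end{lem}

\begin{proof}
With $c$ inputs, let $\tau(x)$ be a type that does not occur at $x$. This is a zero rule, so Theorem~\ref{thm:rule} gives the learner.

For the lower bound, let $S=S(n)$ be a polynomially bounded power of $2$, and fix a sequence of randomized learners of size $S$. Choose $w$ uniformly, and play $16nS^2$ rounds. In each round the adversary draws a bit $\beta$ that equals $1$ with probability $1/(16S)$. It then draws up to $n$ uniform strings, and lets $x$ be the first with $g_w(x)=\beta$, or the last one if there is none. It presents $(x,1),\dots,(x,c+1)$.

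In the \emph{modified game}, the answer is \textit{yes} exactly when the guess is the zero vector and $g_w(x)=0$. Call a round a \emph{hit} if the guess is nonzero and $g_w(x)=1$. The modified answer is truthful in every round that is not a hit. Let $\mathcal E$ be the event that the modified game has at least $2S$ answers \textit{no}, and that none of the first $2S$ of them comes from a hit. If $\mathcal E$ occurs, then the learner makes at least $2S$ mistakes in the real game with the same random choices.

The modified game needs only oracle access to $g_w$. Up to an error of $n^{-\omega(1)}$, we may therefore compute the probability of $\mathcal E$ as if every string drawn received a fresh uniform bit. In that experiment $x$ is independent of $\beta$, and its bit equals $\beta$ except with probability $2^{-n}$. So each nonzero guess is a hit with conditional probability at most $1/(16S)+2^{-n}$. The probability of a hit among the first $2S$ nonzero guesses is thus at most $1/8+o(1)$.

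Every nonzero guess is answered \textit{no}, and so is every round in which the bit of $x$ is $1$. The number of rounds with $\beta=1$ is binomial with mean $nS$, so it is at least $2S$ with probability $1-o(1)$. Hence $\mathcal E$ has probability at least $7/8-o(1)$. For large $n$, some $w$ therefore causes more than $S$ expected mistakes.
\end{proof}

\subsection{Combining the Constructions}

\begin{thm}\label{thm:all}
Assume that one-way functions exist. A quadruple $(a,b,c,c')$ with entries in $\{0,1,2,\dots,\infty\}$ equals $(\da(F),\dw(F),\ra(F),\rw(F))$ for some Boolean class $F$ if and only if it is $(0,0,0,0)$ or satisfies $1\le a\le b\le c=c'$.
\end{thm}

\begin{proof}
The condition is necessary by Corollary~\ref{cor:necessary}. The class $\{g_w\}$ realizes $(0,0,0,0)$, since on uniform inputs every polynomial-size learner errs in about half of any polynomial number of rounds.

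Suppose that $1\le a\le b\le c<\infty$. Let
\[
F=\mathcal A_{a,c}\cup\mathcal B_{b,c}\cup\mathcal C_c,
\]
where inputs are padded to a common length and each key names the class it belongs to. A learner for $F$ is a learner for each of the three classes. Conversely, suppose that in some model each of them has cost at most $S$. Use their learners in cyclic order, starting each afresh and leaving it after $2S$ mistakes. By Markov's inequality, each run of the correct learner lasts forever with probability at least $1/2$. This gives $O(S)$ expected mistakes, and it uses no extra randomness.

So each threshold of $F$ is the minimum of the corresponding thresholds of the three classes. By Theorem~\ref{thm:det}, Lemmas~\ref{lem:B} and \ref{lem:C}, and Corollary~\ref{cor:necessary}, these minima are $(a,b,c,c)$. Moreover, our lower bounds and Remark~\ref{rem:mono} show that every cost of $F$ that is not polynomial is $n^{\omega(1)}$.

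Finally, allow infinite entries. For each $R\ge1$, let $F^{(R)}$ be the class just constructed for $\min(a,R)$, $\min(b,R)$ and $\min(c,R)$. Consider the $4R$ games given by a model, a kind of learner, and a value $r\le R$. Call such a game \emph{easy} if $r$ is at most the corresponding entry of $(a,b,c,c)$. The cost of $F^{(R)}$ is polynomial in the easy games and $n^{\omega(1)}$ in the others.

Replace $F^{(R)}_n$ by $F^{(R)}_{\lfloor n^{1/t}\rfloor}$, for a sufficiently large constant $t=t(R)$. Then there is an $n_R$ such that, for all $n\ge n_R$, the size of the evaluating circuit and the costs in the easy games are at most $n$, while the costs in the other games are at least $n^R$. We may take $n_1<n_2<\cdots$. Define $F_n=F^{(R)}_n$ for $n_R\le n<n_{R+1}$, and define $F_n$ arbitrarily for $n<n_1$. This is a class. In any fixed game, its cost is eventually at most $n$ if the game is easy, and is $n^{\omega(1)}$ otherwise.
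\end{proof}

The quadruple $(1,\infty,\infty,\infty)$ gives the largest possible price of delay.

\begin{cor}
If one-way functions exist, then some Boolean class $F$ has both of the following properties.
\begin{itemize}
\item For every fixed $r$, it has an efficient deterministic learner in the $r$-input weak model and an efficient randomized learner in the $r$-input delayed model.
\item For every polynomial $T$ and every sequence of polynomial-size deterministic learners in the $2$-input delayed model, the adversary can force a mistake in each of the first $T(n)$ rounds, for all large $n$.
\end{itemize}
\end{cor}

\begin{proof}
Take the class constructed for $(1,\infty,\infty,\infty)$. If a deterministic learner cannot be made to err in all of the first $T(n)$ rounds, then the version of it that forgets every round answered \textit{yes} makes fewer than $T(n)$ mistakes in total. For large $n$, this contradicts the cost being $n^{\omega(1)}$.
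\end{proof}

By contrast, $\opt_{\mathrm{amb},2}(F_n)\le4\ln|F_n|\le\poly(n)$ for this class \cite[Theorem 6]{FGLS}, so the obstruction is entirely computational.

\section{Future Work}\label{sec:future}

Theorem~\ref{thm:rand} turns $M$ mistakes into $O(M^2)$ or $O(M^3)$ for fixed $k$ and $r$, while $O(M)$ is possible with unlimited computation. We do not know the best exponent for efficient learners, or even whether it exceeds $1$.

The classes in Sections~\ref{sec:det} and \ref{sec:all} were built for the purpose. It would be interesting to know whether delay affects efficient deterministic learning for a familiar class, such as halfspaces or the permutation families of \cite{FGLS}. Our deterministic learners also have size $n^{O_r(1)}$, with an exponent that grows quickly in $r$. Is there a separation in which the weak learner has cost $\poly(n,2^r)$ for all $r$?

Finally, Theorem~\ref{thm:all} follows from the existence of one-way functions, and its conclusion implies $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Is it enough to assume that some class is not efficiently learnable in the standard model?

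\begin{thebibliography}{99}
\small

\bibitem{Adleman} L. Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.

\bibitem{AuerLong} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning} 36 (1999), 147--181.

\bibitem{BJWY} O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. \emph{PODS}, 2020.

\bibitem{BPSTWZ} A. Beygelzimer, D. P\'al, B. Sz\"or\'enyi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. \emph{ICML}, 2019.

\bibitem{BHMS} G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

\bibitem{ABlum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.} 23 (1994), 990--1000.

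\bibitem{MBlum} M. Blum. How to prove a theorem so no one else can claim it. \emph{Proceedings of the International Congress of Mathematicians}, 1986.

\bibitem{CFN} D. Chaum, A. Fiat, and M. Naor. Untraceable electronic cash. \emph{CRYPTO}, 1988.

\bibitem{DGR} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.} 29 (1999), 854--879.

\bibitem{FGLS} R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. arXiv:2209.01366, 2022.

\bibitem{FHMM} Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.

\bibitem{GLT} J. Geneson, M. Li, and L. Tang. Mistake-bounded online learning with operation caps. arXiv:2509.03892, 2025.

\bibitem{GT} J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

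\bibitem{Goldreich} O. Goldreich. \emph{Foundations of Cryptography, Volume I: Basic Tools}. Cambridge University Press, 2001.

\bibitem{GGM} O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. \emph{J. ACM} 33 (1986), 792--807.

\bibitem{GO} O. Goldreich and Y. Oren. Definitions and properties of zero-knowledge proof systems. \emph{J. Cryptology} 7 (1994), 1--32.

\bibitem{Guruswami} V. Guruswami. List decoding from erasures: bounds and code constructions. \emph{IEEE Trans. Inform. Theory} 49 (2003), 2826--2833.

\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28 (1999), 1364--1396.

\bibitem{KST} S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. \emph{ICML}, 2008.

\bibitem{KM} A. Klivans and R. Meka. Moment-matching polynomials. arXiv:1301.0820, 2013.

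\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2 (1988), 285--318.

\bibitem{Long} P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoret. Comput. Sci.} 808 (2020), 159--163.

\bibitem{Naor} M. Naor. Bit commitment using pseudorandomness. \emph{J. Cryptology} 4 (1991), 151--158.

\bibitem{ODonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SZB} A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. \emph{NIPS}, 2010.

\bibitem{Stockmeyer} L. Stockmeyer. The complexity of approximate counting. \emph{STOC}, 1983.

\bibitem{STV} M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. System Sci.} 62 (2001), 236--266.

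\end{thebibliography}
\end{document}
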